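# A Short Proof of the Landscape Theorem for the Nonquadratic Criterion of Cross-Correlation Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the theorem of Feng, Zhang, and Bao that their nonquadratic criterion (NQC) is minimized exactly at the orthonormal bases of the principal singular subspaces of a cross-correlation matrix $C$, and that its remaining stationary points are saddles. The proof diagonalizes the small matrix $U^TCV$ formed from the network weights and then holds it fixed. The stationarity equations become the definition of singular vectors, and the saddle property reduces to the length of one vector. No Hessian computation, determinant inequality, or counting of multiplicities is needed. The same diagonalization leads to a self-contained proof that the learning equation converges to a minimizer with probability 1.**

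***Index Terms*—Cross-correlation neural network, global convergence, nonquadratic criterion (NQC), principal singular subspace, saddle point, singular value decomposition (SVD).**

## I. INTRODUCTION

THE dominant features shared by two data streams are described by the principal singular subspaces (PSS) of their cross-correlation matrix. Diamantaras and Kung [2] showed that a pair of linear networks can learn such features. Miao and Hua [3] used a logarithmic criterion to speed up subspace learning for a single stream, and Feng, Zhang, and Bao [1] developed the NQC for two streams. The main result of [1] describes the landscape of the NQC (Theorems 3.1 and 3.2 there), and global convergence (Theorem 5.1 there) is drawn from it.

Proofs of such results usually follow Baldi and Hornik [4]: list the stationary points, then trade a selected direction for a better one that was omitted. Udell *et al.* [5, App. A] do this for regularized matrix factorization. For determinant criteria, both steps have required more work. The proof in [1] expands the weights in a fixed SVD of $C$, passes through rank and permutation-matrix arguments, and compares determinants. One of its steps, Property 2.4, infers equal column spaces from $\operatorname{rank}(U^TV)=r$, which fails for $U=(1,0)^T$, $V=(1,1)^T$. For a one-sided determinant ratio, Hauser *et al.* [6] track the multiplicity of each singular value at a stationary point, while Eftekhari and Hauser [7] use a structure lemma and compute the Hessian. More recently, Lejay *et al.* [8] replaced Hessians by explicit paths for linear networks with squared loss. Hu [9], in metric learning, rotates the weakest retained direction by an orthogonal map under which a log-determinant is constant.

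We keep the exchange idea of [4] and shorten the proof in two ways: 1) we diagonalize $U^TCV$, as in the Rayleigh–Ritz method [10], so that each stationary point supplies its own SVD of $C$ and repeated singular values need no attention; and 2) we make the exchange along an *ellipse* on which the whole matrix $U^TCV$ is constant. The logarithm and the positivity condition then drop out together. The closest relative of the second step known to us is the rotation in [9]. For the NQC such a rotation would change $U^TCV$, and the ellipse is what prevents this.

The complete proof of the landscape theorem occupies Appendices A and B. Appendices C and D concern only the dynamics.

## II. PRELIMINARIES

### A. Notations and Definitions

- $C$: Real $M\times N$ matrix with singular values $\sigma_1\ge\cdots\ge\sigma_N$, where $M\ge N$.
- $r$: Number of extracted features, with $1\le r\le\operatorname{rank}C$.
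- $U,V$: Weight matrices of sizes $M\times r$ and $N\times r$, with columns $u_i,v_i$.
- $Q_1,Q_2$: Orthogonal $r\times r$ matrices.
- $\|\cdot\|$: Euclidean or Frobenius norm.
- $A>0$: $\xi^TA\xi>0$ for every real $\xi\ne0$.

**Definition 2.1:** Take any SVD $C=\sum_i\sigma_ix_iy_i^T$ and any set $\mathcal I$ of $r$ indices with $\sigma_i>0$. Put $L=[x_i]_{i\in\mathcal I}$ and $R=[y_i]_{i\in\mathcal I}$. A pair $(LQ_1,RQ_2)$ is called a *singular frame*. It is *principal* if it can be written in this way with $\mathcal I=\{1,\dots,r\}$.

If $\sigma_r>\sigma_{r+1}$ (with $\sigma_{N+1}=0$), as in [1, Remark 2.1], the spans of the first $r$ left and right singular vectors do not depend on the SVD. The principal frames are then exactly the pairs of orthonormal bases of the left and right PSS. Our proofs do not require this gap.

### B. The Criterion and Aligned Weights

The NQC is $-\operatorname{tr}\ln(U^TCV)+\frac12\operatorname{tr}(U^TU+V^TV)$ on the domain $\Omega=\{(U,V):U^TCV>0\}$. Since $\operatorname{tr}\ln A=\ln\det A$ for $A>0$, it is the restriction to $\Omega$ of

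$$J(U,V)=-\ln|\det(U^TCV)|+\tfrac12\left(\|U\|^2+\|V\|^2\right),\tag{1}$$

which is smooth on the open set $D=\{(U,V):\det(U^TCV)\neq0\}$.

The map $(U,V)\mapsto(UQ_1,VQ_2)$ is a linear isometry that preserves $J$ and both classes of frames. Taking $Q_1,Q_2$ from an SVD of $U^TCV$, we may therefore assume that a given point of $D$ is *aligned*:

$$U^TCV=S=\operatorname{diag}(s_1,\dots,s_r),\qquad s_1\ge\cdots\ge s_r>0.\tag{2}$$

At $A=S$ we have $\partial\ln\det A/\partial A_{ij}=\delta_{ij}/s_i$. Thus, at an aligned point,

$$\nabla_UJ=U-CVS^{-1},\qquad\nabla_VJ=V-C^TUS^{-1}.\tag{3}$$

## III. LANDSCAPE OF THE NONQUADRATIC CRITERION

The two theorems below are numbered as in [1]. Each holds both on $\Omega$ and on the larger domain $D$.

**Theorem 3.1:** A point of the domain is stationary for $J$ if and only if it is a singular frame.

*Proof:* See Appendix A.

The second theorem decides which of these points are minima.

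**Theorem 3.2:** The global minimum of $J$ is $r-\sum_{i=1}^r\ln\sigma_i$. A point of the domain attains it if and only if it is a principal frame. Every other stationary point is a saddle, at which the Hessian has both a negative and a positive eigenvalue.

*Proof:* See Appendix B.

*Remark 3.1:* The minimum value agrees with [1, eq. (D.3)]. The statement of Theorem 3.2 in [1] prints it with the opposite sign.

*Remark 3.2:* The curves that exhibit a saddle leave $U^TCV$ unchanged. Hence the proof also applies if "$A>0$" is taken to include symmetry, with stationarity still meaning $\nabla J=0$.

## IV. GLOBAL CONVERGENCE ANALYSIS

The averaged learning equation of [1] is

$$\dot U=CV(U^TCV)^{-1}-U,\qquad\dot V=C^TU(V^TC^TU)^{-1}-V.\tag{4}$$

With $z=(U,V)$, this is $\dot z=-\nabla J(z)$. Indeed, the two vector fields agree at aligned points by (3), and both commute with right multiplication by $(Q_1,Q_2)$.

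The decrease of $J$ does not by itself show that a trajectory has a limit, or that the saddles attract only a null set. These facts are usually obtained from the Łojasiewicz theorem [11] and the center-stable manifold theorem [13], [14]. We use neither. Alignment reduces the required gradient inequality to the classical quadratic accuracy of a Rayleigh quotient [10], which we rederive. An inequality with the same exponent for quadratic criteria under orthogonality constraints is due to Liu *et al.* [12].

**Lemma 4.1:** There is a finite set $\Gamma\subset\mathbb R$ such that, on each sublevel set $\{z\in D:J(z)\le c\}$,

$$\operatorname{dist}(J(z),\Gamma)\le K\|\nabla J(z)\|^2\tag{5}$$

for some constant $K>0$.

*Proof:* See Appendix C.

**Theorem 4.1:** Every solution of (4) starting in $D$, and in particular in $\Omega$, exists for all $t\ge0$ and converges exponentially to a singular frame. For all initial values outside a set of Lebesgue measure zero, the limit is principal. Thus it is principal with probability 1 whenever the initial value has a density.

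*Proof:* See Appendix D.

*Remark 4.1:* Theorem 4.1 contains [1, Theorem 5.1]. The proof in [1] also places the limit in $\Omega$, but this cannot be guaranteed. Let $r=2$, $C=\operatorname{diag}(9,1)$, $U(0)=I$, and

$$V(0)=\begin{bmatrix}4&1\\9&4\end{bmatrix}=QB,\qquad Q=\frac1{\sqrt2}\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad B=\frac1{\sqrt2}\begin{bmatrix}13&5\\5&3\end{bmatrix}.$$

Then $CV(0)$ is symmetric positive definite. The solution is $U=I$, $V=QB(t)$ with $\dot B=B^{-1}-B$, so $V\to Q$. The limit is a principal frame, yet $\xi^TCQ\xi=-3/\sqrt2$ for $\xi=(1,2)^T$. This is why we work in $D$.

## V. CONCLUSION

The landscape of the NQC follows from the existence of the SVD, the extreme value theorem, and one observation: at a nonprincipal stationary point, the same output cross-correlation $U^TCV$ can be produced by nearby weights of smaller norm. The argument allows repeated singular values and shows that all saddles are strict, as the convergence theorem requires.

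## APPENDIX A
## PROOF OF THEOREM 3.1

Align the point. By (3), it is stationary if and only if

$$CV=US,\qquad C^TU=VS.\tag{A.1}$$

Every pair $(L,R)$ in Definition 2.1 is aligned and satisfies (A.1), so singular frames are stationary.

Conversely, (A.1) gives $S=U^TCV=U^TUS$. Hence $U^TU=I$, and likewise $V^TV=I$. Thus the $(s_i,u_i,v_i)$ are orthonormal singular triples of $C$. Since $U^TC=SV^T$, the matrix $C$ maps $\operatorname{span}(V)^\perp$ into $\operatorname{span}(U)^\perp$. An SVD of this restriction completes the $r$ triples to an SVD of $C$. ∎

## APPENDIX B
## PROOF OF THEOREM 3.2

Let $(U,V)$ be stationary, aligned, and not principal. The SVD completed in Appendix A has an unused triple $(\sigma,x,y)$ with $\sigma>s_r$, since otherwise the $r$ used triples could be listed first. Put $\kappa=\sqrt{s_r/\sigma}<1$ and replace the last columns of $U$ and $V$ by

$$u_r\cos\theta+\kappa x\sin\theta,\qquad v_r\cos\theta+\kappa y\sin\theta.\tag{B.1}$$

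The matrix $U^TCV$ does not change. Its off-diagonal entries stay zero by orthogonality, and its last diagonal entry is $s_r\cos^2\theta+\sigma\kappa^2\sin^2\theta=s_r$. Only the lengths of these two columns affect (1), so $J$ changes by exactly

$$-(1-\kappa^2)\sin^2\theta.\tag{B.2}$$

The curve $(e^\theta U,e^{-\theta}V)$ also fixes $U^TCV$, and it changes $J$ by $2r\sinh^2\theta$. At a stationary point, the second derivative along a curve is the Hessian form of its velocity. The Hessian therefore takes both signs, and the point is a saddle.

Next, the function

$$F(U,V)=|\det(U^TCV)|\,e^{-(\|U\|^2+\|V\|^2)/2}\tag{B.3}$$

is continuous everywhere, tends to zero at infinity, equals $e^{-J}$ on $D$, and vanishes off $D$. Hence $J$ attains its minimum on the open set $D$. A minimizer is stationary and is not a saddle, so it is principal. By (1), all principal frames have the same value $r-\sum_{i\le r}\ln\sigma_i$, so all of them are minimizers. Finally, the principal frame $(L,R)$ lies in $\Omega$, so the minimum over $\Omega$ is the same. ∎

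## APPENDIX C
## PROOF OF LEMMA 4.1

The sublevel set equals $\{F\ge e^{-c}\}$ and is a compact subset of $D$. As $J$ is bounded there, it suffices to prove (5) where $\|\nabla J\|$ is small. We may assume that $z$ is aligned. All $O$-terms below are uniform on the sublevel set. Put

$$H=\begin{bmatrix}0&C\\C^T&0\end{bmatrix},\qquad w_i=\frac1{\sqrt2}\begin{bmatrix}u_i\\v_i\end{bmatrix},\qquad g_i=w_i-\frac{Hw_i}{s_i}.$$

By (1)–(3), we have $s_i=w_i^THw_i$, $\|g_i\|\le\|\nabla J\|$, and $J=\sum_i(\|w_i\|^2-\ln s_i)$.

Fix $i$ and drop the index. Let $\lambda$ be an eigenvalue of $H$ nearest to $s$, and let $\delta$ be the least distance between distinct eigenvalues of $H$. Every eigenvalue $\nu$ satisfies

$$\delta|\nu-\lambda|\le(\nu-\lambda)^2\le4(\nu-s)^2.$$

Expanding $w$ in orthonormal eigenvectors of $H$ gives

$$\big|s-\lambda\|w\|^2\big|=|w^T(H-\lambda I)w|\le\frac4\delta\|(H-sI)w\|^2=\frac{4s^2}\delta\|g\|^2.\tag{C.1}$$

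Hence $\lambda\|w\|^2/s=1+O(\|g\|^2)$, and in particular $\lambda>0$ for small $g$. Also $\|w\|^2=1+w^Tg=1+O(\|g\|)$. Since $a-\ln a=1+O((a-1)^2)$ near $a=1$,

$$\|w\|^2-\ln s=\left(\|w\|^2-\ln\|w\|^2\right)+\ln\frac{\lambda\|w\|^2}{s}-\ln\lambda=1-\ln\lambda+O(\|g\|^2).$$

Summing over $i$ proves (5), with $\Gamma$ the set of all sums $\sum_{i=1}^r(1-\ln\lambda_i)$ in which each $\lambda_i$ is a positive eigenvalue of $H$. ∎

## APPENDIX D
## PROOF OF THEOREM 4.1

*1) Convergence:* Along a solution, $\dot J=-\|\nabla J\|^2=-\|\dot z\|^2$. The solution stays in a compact sublevel set, so it exists for all $t\ge0$ and $J$ decreases to a finite limit $J_\infty$. Consequently $\nabla J\to0$ along some sequence of times tending to infinity, and (5) gives $J_\infty\in\Gamma$.

Put $h=J-J_\infty$. For large $t$, the point of $\Gamma$ nearest to $J$ is $J_\infty$, so (5) reads $h\le-K\dot h$. Thus $h=O(e^{-t/K})$. By the Cauchy–Schwarz inequality,

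$$\int_t^{t+1}\|\dot z\|\,d\tau\le\sqrt{h(t)}=O\!\left(e^{-t/(2K)}\right).\tag{D.1}$$

Summing over unit intervals shows that $z(t)$ converges exponentially to a point of $D$. This point is stationary, so it is a singular frame by Theorem 3.1.

*2) Avoidance of saddles:* We combine the classical invariant-cone argument [15, Sec. 6.2] with the countable covering used in [14]. Let $G$ be the Hessian at a saddle, and let $P$ be the orthogonal projector onto the sum of its negative eigenspaces. By Theorem 3.2, $P\ne0$. Choose $\mu>0$ such that all negative eigenvalues of $G$ are at most $-\mu$. Take a closed ball $\mathcal B\subset D$ about the saddle on which the Hessian is within $\mu/2$ of $G$ in operator norm. Let $T$ be the closed set of points whose forward trajectories stay in $\mathcal B$.

The difference $d$ of two such trajectories satisfies $\dot d=-Gd+f$ with $\|f\|\le\mu\|d\|/2$. Put $q=d^T(2P-I)d=2\|Pd\|^2-\|d\|^2$. The matrix $2P-I$ is orthogonal, and $-(2P-I)G$ is obtained from $G$ by replacing each eigenvalue by its absolute value. Therefore

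$$\dot q\ge2\mu\|Pd\|^2-\mu\|d\|^2=\mu q.\tag{D.2}$$

Since $q$ is bounded, $q(0)\le0$. Thus every line parallel to a fixed nonzero vector in the range of $P$ meets $T$ at most once, and $T$ is null by Fubini's theorem.

The interiors of countably many such balls cover all saddles. A trajectory converging to a saddle belongs, at some integer time $k$, to one of the corresponding sets $T$. The time-$k$ map of (4) is a diffeomorphism of $D$ onto an open subset of $D$, so the preimage of each $T$ is null. Outside the countable union of these preimages, the limit is not a saddle, and it is principal by Theorem 3.2. ∎
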